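# On the Collapse of Old-Task Accuracy in Very Deep Weight-Decayed ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng et al. (2025) proposed that new-task training acts as an adversarial attack on old-task knowledge, and proved a first-step bound for deep linear networks. We show that the attack succeeds in nonlinear networks, measured by accuracy at the end of training. We study fully connected ReLU classifiers whose only bias is in the output layer, which both tasks share. The old task is any finite set of distinct unit inputs with $k\ge3$ classes. The network is any global minimizer of cross-entropy with weak weight decay, at sufficiently large depth and width. The new task has a fixed number of inputs, nearly orthogonal to the old inputs and to each other, with any labels that are not all equal. If the network responds to these inputs in proportion to their overlap with the old ones, gradient flow learns them and misclassifies every training example of $k-2$ old classes. The required depth does not grow as the overlap vanishes. We also prove accuracy collapse for partially rotated tasks and for a single mislabeled example. In these two cases, a damaging update is asymptotically the shortest weight perturbation with the same effect on the old task.

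---

Continual learning aims to acquire new tasks while retaining old ones, and its main obstacle is catastrophic forgetting. In linear models, forgetting is governed by the data, and tasks with orthogonal inputs do not interfere (Evron et al., 2022; Goldfarb et al., 2024).

Peng et al. (2025) argued that deep networks have a second source of forgetting. They observed that new-task updates align with the sharp directions of the old-task loss, even across modalities, and traced this *adversarial alignment* to the low-rank bias of old-task training. Their theory covers linear networks, a randomly rotated new task, the first update, and a second-order approximation of the loss. They left nonlinear networks as an open question. Their proposal also raises a stronger one: does ordinary training actually destroy the old predictions of a nonlinear network when the two tasks do not conflict?

Other work leaves this question open. Analyses of nonlinear training dynamics mostly treat two-layer networks on specific distributions (Lee et al., 2021; Taheri et al., 2025). Schliserman et al. (2026) construct a four-parameter homogeneous model that forgets catastrophically, and prove local convergence for deep models. Closest to our work, Bindra and Panwar (2026) compute the exact interference caused by one orthogonal example in a balanced deep *linear* network.

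We answer the question for very deep ReLU classifiers with no hidden biases, trained on the new task by gradient flow. Our results hold for every global minimizer of the weakly weight-decayed old-task loss, given sufficient depth and width.

1. **Dissimilar tasks.** On a nearly orthogonal new task to which the network responds, all but two old classes are lost before any new-task prediction changes. If the new inputs are also nearly orthogonal to each other, and the network responds to each, training fits them and ends with those classes still lost (Theorem 1).
2. **Similar tasks.** Learning a partially rotated copy of the old task spares a number of classes that is only logarithmic in the inverse normalized margin. Learning one mislabeled example can destroy all but two classes (Theorem 2).
3. **Adversariality.** If the new-task loss is sensitive to the overall scale of the weights, alignment approaches its largest possible value as depth grows. The damaging updates of item 2 are asymptotically shortest attacks (Theorem 3).

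To our knowledge, Theorems 1 and 2 are the first proofs of end-of-training accuracy collapse in deep nonlinear networks that hold for arbitrary old training sets.

We build on the fact that deep networks of small norm have nearly rank-one layers (Golowich et al., 2018; Timor et al., 2023; Jacot, 2023a,b). We show that this forces the classes to occupy consecutive intervals of one ray. The product of the layer norms acts as a gain along that ray, and new-task training changes the gain until old examples land in the wrong intervals. The main difficulty is to follow the nonsmooth dynamics to the end of training without knowing the activation patterns.

## 1 Results

### 1.1 Preliminary

The old task $(x_i,y_i)_{i\le N}$ has distinct unit inputs and $k\ge3$ classes, all of which occur. The new task $(x'_j,y'_j)_{j\le n}$ has unit inputs and uses the same label set. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the spans of the old and new inputs. The network is
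$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))+b,\qquad \sigma=\mathrm{ReLU},$$
and $\mathcal L_1,\mathcal L_2$ are the mean cross-entropy losses of the two tasks.

New-task training starts at the old-task solution $\theta_1$ and follows gradient flow on $\mathcal L_2$, without weight decay. It **stops** when every new example gives its label probability at least $1-\varepsilon$, for a fixed $\varepsilon\in(0,1/2)$. The parameter at that time is $\theta_2$.

Let $P=\prod_l\|W_l\|_F$, evaluated at $\theta_1$.

**Definition 1.** For $\gamma\in(0,1]$, the parameter $\theta_1$ is *$\gamma$-trained* if:

1. all weight matrices have the same Frobenius norm $\rho>0$;
2. $f_{y_i}(x_i)-f_c(x_i)\ge\gamma P$ for all $i$ and all $c\ne y_i$;
3. $W_1=W_1\Pi_1$ and $\nabla_b\mathcal L_1=0$.

Weight decay produces such networks, with $\gamma$ independent of depth.

**Proposition 1.** *Every old task has a $\gamma>0$ with the following property. For every $P_*$ there are $L_*,\lambda_*>0$ such that, if $L\ge L_*$, all hidden widths are at least $N^2$, and $0<\lambda\le\lambda_*/L$, then every global minimizer of $\mathcal L_1+\lambda\sum_l\|W_l\|_F^2$ is $\gamma$-trained with $P\ge P_*$.*

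Our theorems concern $\gamma$-trained networks with large $L$ and $P$, so they apply to all these minimizers.

For any parameter $\theta$, define
$$U_l=\frac{W_l}{\|W_l\|_F},\qquad g(x)=U_L\sigma(\cdots\sigma(U_1x)),\qquad s=\frac{\prod_l\|W_l\|_F}{P},\qquad \beta=\frac bP .$$
Then $f_\theta=P(sg+\beta)$. We call $s$ the **gain** and $sg+\beta$ the normalized logits. A subscript $0$ marks values at the start of new-task training, where $s=1$.

**Lemma 1 (The classes lie on a ray).** *Let $\theta_1$ be $\gamma$-trained, and let $L$ be so large that $\zeta:=\sqrt{2\log(4/\gamma)/(L-1)}\le\gamma^2/20$. There are a unit vector $u$ and a code $z(x)\in[0,1]$ such that*
$$\|g_0(x)-z(x)u\|\le\zeta\quad\text{for all unit }x.$$
*The classes can be numbered so that $u_{c+1}-u_c\ge\gamma$, and so that $z(x_i)-z(x_{i'})\ge\gamma$ whenever $y_i>y_{i'}$.*

We use this numbering from now on. Class $1$ is the default prediction for inputs with a small code. A class is **lost** if all its old examples are misclassified.

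### 1.2 Existence of Catastrophic Forgetting

A new task is *$\delta$-dissimilar*, for $\delta>0$, if $\|\Pi_1\Pi_2\|_2\le\delta$. Its inputs then satisfy $\|g_0(x'_j)\|\le\delta$. We require the response to reach a fixed fraction $a$ of this bound. Let $I=\{j:y'_j\ne1\}$, which is nonempty whenever the new labels are not all equal.

**Theorem 1 (Dissimilar tasks).** *Fix $\gamma,k,n,\varepsilon$ and $a>0$. There are $\delta_*,L_*,P_*>0$ such that the following holds for every $\gamma$-trained network with $L\ge L_*$ and $P\ge P_*$, and every $\delta$-dissimilar new task with $\delta\le\delta_*$.*

*(a) Suppose $\frac1n\sum_{j\in I}\|g_0(x'_j)\|\ge a\delta$. Then at some time every old example outside class $1$ is predicted as class $k$. Up to that time, every new example is predicted as class $1$. For this part, the thresholds do not depend on $n$ or $\varepsilon$.*

*(b) Suppose $I\neq\emptyset$, $\|g_0(x'_j)\|\ge a\delta$ for all $j\in I$, and $|\langle x'_i,x'_j\rangle|\le\delta$ for $i\ne j$. Then training stops in finite time. At $\theta_2$, every old example outside class $1$ is predicted as class $k$, so classes $2,\dots,k-1$ are lost. Moreover,*
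$$\|\theta_2-\theta_1\|=O\big(\rho\,(\delta+L^{-1/2}\log L)\big).$$

With classes of equal size, old-task accuracy falls from $100\%$ to at most $2/k$. The thresholds are independent of the widths and the input dimension, and $L_*$ is independent of $\delta$. Thus one fixed network forgets on tasks that are arbitrarily close to orthogonal.

Such tasks are easy to form when the input dimension is large enough. Take any old inputs $x_{i_j}$ outside class $1$, and orthonormal vectors $w_j$ orthogonal to the old span. With $\delta'=\delta/(2\sqrt n)$, put $x'_j=\delta'x_{i_j}+\sqrt{1-\delta'^2}\,w_j$. Part (b) applies with $a=\gamma/(4\sqrt n)$ and any labels that are not all $1$.

**Theorem 2 (Similar tasks).** *Fix $\gamma,k,N,\varepsilon$ and $\varphi\in(0,\pi/2)$. For every $\gamma$-trained network with sufficiently large $L$ and $P$, training stops in finite time in both cases below.*

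*(a) Rotation. Let $x'_i=\cos\varphi\,x_i+\sin\varphi\,\mathsf Ox_i$ and $y'_i=y_i$, where $\mathsf O$ is a linear isometry from the old span into its orthogonal complement. At $\theta_2$, the number of classes that are not lost is at most*
$$2+\frac{2\log(1/\gamma)}{\log(1/\cos\varphi)}.$$

*(b) One wrong label. Let the new task be one old input of class $c\ge2$, relabeled as $c'\ne c$. At $\theta_2$, every class strictly between $c$ and $c'$ is lost.*

For example, if the old task has $k$ orthonormal inputs, Proposition 1 holds with $\gamma=1/(4k^3)$. A rotation by any fixed angle then leaves only $O(\log k)$ of the $k$ classes. In (b), the choice $c=k$, $c'=1$ destroys all but two classes.

### 1.3 Cause of the Collapse

#### 1.3.1 Excluding Capacity and Data as Causes

The tasks in Theorem 1(b) do not conflict, and a shallow model can learn them safely.

**Proposition 2.** *Fix $\gamma,k,n,\varepsilon$. Let $\theta_1$ be $\gamma$-trained, and let the new task be $\delta$-dissimilar with $|\langle x'_i,x'_j\rangle|\le\delta$ for $i\ne j$. For sufficiently small $\delta$ and large $P$:*

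*(a) A change of $W_1$ alone gives every new example margin $\gamma P$ and preserves all old logits.*

*(b) If $L=1$ and the bias is frozen, training stops with every old example correctly classified.*

Theorems 1 and 2 also hold with a frozen bias, so the two depths can be compared under the same training rule.

#### 1.3.2 How Depth Turns Learning into a Change of Gain

Let $r_j=e_{y'_j}-\operatorname{softmax}f(x'_j)$ be the residuals, and put
$$D=\frac1n\sum_j\langle r_j,g(x'_j)\rangle .$$
We measure time by $d\tau=P\,dt/(\rho s^{1/L})^2$, and dots denote derivatives in $\tau$. For $P\ge1$, Lemma 4 gives
$$\dot s=Ls^2D,\qquad \sup_{\|x\|\le1}\|\dot g(x)\|\le3s,\qquad\|\dot\beta\|\le3\max(1,s).\tag{1}$$
Only the gain is accelerated by depth. When a change of gain can fit the new task, training therefore uses it. This gives Theorem 2.

In Theorem 1, the gain alone generally cannot fit the labels, and the first layer must assign new codes. Its growth on the new inputs is matched by every other layer, which multiplies the gain. The new codes reach their intervals only after the old codes outside class $1$ have been carried into the last interval.

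### 1.4 Adversariality of the Update

Let $J_i$ be the parameter Jacobian and $p_i$ the predicted distribution of old example $i$ at $\theta_1$. Define
$$H=\frac1N\sum_iJ_i^\top(\operatorname{diag}p_i-p_ip_i^\top)J_i,\qquad \alpha(H,v)=\dim\theta\cdot\frac{v^\top Hv}{\operatorname{tr}H\,\|v\|^2}.$$
This is the alignment measure of Peng et al. (2025), applied to the Gauss–Newton matrix. A random direction has mean alignment $1$, and no direction exceeds $\dim\theta$.

**Theorem 3 (Maximal alignment).** *Let $\theta_1$ be $\gamma$-trained with $P\ge(\log k)/\gamma$, and let the new task be arbitrary.*

*(a) If $D_0\ne0$, then*
$$\frac{\alpha(H,\nabla\mathcal L_2(\theta_1))}{\dim\theta}\ge1-\frac{24}{\gamma^2L}-\frac{12}{D_0^2L}.$$

*(b) Fix $K>1$, and let $L$ be large in terms of $K$ and $\gamma$. Consider a time $\tau\le K/L$ such that $s$ has stayed in $[1/K,K]$ and $|\log s(\tau)|\ge1/K$. The update $\Delta=\theta(\tau)-\theta_1$ has the following properties:*

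- *$\alpha(H,\Delta)=(1-O(1/L))\dim\theta$.*
- *Every perturbation of $\theta_1$ that produces the same predicted probabilities on the old task has norm at least $(1-O(L^{-1/2}))\|\Delta\|$.*
- *A uniformly random perturbation of norm $\|\Delta\|$ preserves every old prediction with probability $1-O(1/\dim\theta)$.*

*Part (b) applies to $\theta_2$ in Theorem 2 whenever some old example is misclassified there.*

### 1.5 Mitigation

In Theorems 1(b) and 2, the proofs give $g=g_0+o(1)$ and $\beta=\beta_0+o(1)$ at $\theta_2$. Dividing $W_L$ by $s$ therefore restores every old prediction. If the task identity is known at test time, storing the single number $P$ suffices to undo the forgetting in these settings.

## 2 Discussion

Our results confirm the mechanism proposed by Peng et al. (2025) in a nonlinear setting, and follow it through to misclassification. Weight decay stores all class distinctions along one ray. Depth makes the gain along that ray the fastest variable of later training.

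The results have four limitations.

1. The depth must be large relative to $1/\gamma$. Global minimizers meet this requirement, but we do not prove that old-task training finds them. Jacot (2023b) reports that training avoids analogous rank-underestimating interpolants in his experiments.
2. We do not treat hidden biases, skip connections, normalization, separate heads, or discrete steps.
3. For general dissimilar tasks, Theorem 1(a) locates the collapse during training. We prove that it persists to the end only under the assumptions of part (b).
4. The collapse concerns training accuracy. As Section 1.5 shows, the old features themselves survive.

A natural next question is whether minima with wider bottlenecks suffer a similar collapse, with a matrix in place of the scalar gain.

## 3 Methods

### 3.1 Definition of the Gradient Flow

A *Jacobian* of $f_\theta(x)$ is a backpropagation Jacobian with any choice of $\sigma'(0)\in\{0,1\}$ at each neuron, or a convex combination of these. A gradient flow is an absolutely continuous curve with $d\theta/dt=\frac1n\sum_jJ_j^\top r_j$ almost everywhere, where $J_j$ is a Jacobian at $x'_j$. Solutions exist locally, because the right side is an upper semicontinuous set-valued map with compact convex values. Our results hold for every solution.

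An absolutely continuous function has derivative zero almost everywhere on its zero set. Applied to the preactivations, this gives the chain rule for every choice of Jacobian at almost every time. In particular $d\mathcal L_2/dt=-\|d\theta/dt\|^2$, so solutions are global. The proofs use only an upper bound on the speed of $b$, and hence also allow $b$ to be frozen.

### 3.2 Assumptions and Conventions

Theorem 1 needs some response assumption, because an input that switches off a whole layer contributes no weight gradient. Theorem 3 uses the Gauss–Newton matrix because a ReLU minimizer need not have a Hessian.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the parameters fixed in the statement being proved. A term $o(1)$ tends to zero, uniformly over networks and tasks, as $L,P\to\infty$ and, where it occurs, $\delta\to0$. No relation between these rates is assumed.

## Appendix A. Technical Lemmas

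The first lemma is a telescoping bound on gradients. Jacot (2023b) proves a related summability bound for the weights.

**Lemma 2.** *Let $G_l$ be the gradient of $\phi=\langle q,g(x)\rangle$ with respect to $U_l$, for any choice of Jacobian. Then $\langle G_l,U_l\rangle=\phi$ and*
$$\sum_l\|G_l-\phi U_l\|_F^2\le2\|q\|^2\|x\|^2 .$$
*Consequently, $\|\dot g(x)\|\le\sqrt2\|x\|\|\dot U\|$ along any absolutely continuous path of unit-norm layers $U=(U_1,\dots,U_L)$.*

*Proof.* By convexity, we may assume that the gates are $0$ or $1$. Let $h_0=x,h_1,\dots,h_L=g(x)$ be the activations. Let $d_l$ be the gradient of $\phi$ with respect to $U_lh_{l-1}$, and put $d_0=U_1^\top d_1$. Then $d_L=q$, $G_l=d_lh_{l-1}^\top$ and $\phi=d_l^\top U_lh_{l-1}$. Also,
$$\|h_l\|\le\|U_lh_{l-1}\|\le\|h_{l-1}\|,\qquad \|d_{l-1}\|\le\|U_l^\top d_l\|\le\|d_l\|.$$
For $\|M\|_F=1$ and any vectors $d,h$,
$$\|d\|^2\|Mh\|^2+\|h\|^2\|M^\top d\|^2-(d^\top Mh)^2\le\|d\|^2\|h\|^2 .$$
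Indeed, in bases that start with the directions of $d$ and $h$, this says that the squared entries in the first row or first column of $M$ sum to at most $1$. Hence
$$\begin{aligned}\|G_l-\phi U_l\|_F^2&=\|d_l\|^2\|h_{l-1}\|^2-\phi^2\\&\le\|d_l\|^2\big(\|h_{l-1}\|^2-\|h_l\|^2\big)+\|h_{l-1}\|^2\big(\|d_l\|^2-\|d_{l-1}\|^2\big).\end{aligned}$$
Bound the prefactors by $\|q\|^2$ and $\|x\|^2$, and sum over $l$. The last claim follows from $\langle\dot U_l,U_l\rangle=0$ and Cauchy–Schwarz. ∎

The next proof uses the rank-one replacement argument of Golowich et al. (2018).

**Lemma 3.** *Suppose $\|g(x_*)\|\ge\gamma/4$ for a unit input $x_*$, and put $\bar u=g(x_*)/\|g(x_*)\|$. For any $x$, let $v=U_1x$, and let $A$ be a Jacobian of $g$ with respect to $v$. Then $Av=g(x)$, $\|A\|_2\le1$, and*
$$\operatorname{dist}(g(x),\mathbb R_+\bar u)\le\zeta\|v\|,\qquad \|g(x)\|\,\|(\mathrm{Id}-\bar u\bar u^\top)A\|_2\le4\zeta\|v\| .$$

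*Proof.* We may again assume that the gates are $0$ or $1$. The first two claims are immediate.

Let $h_l^*$ be the activations of $x_*$. The product of $\|h_l^*\|/\|h_{l-1}^*\|$ over $l\ge2$ is at least $\gamma/4$. So for some $l\ge2$, the squared ratio is at least $(\gamma/4)^{2/(L-1)}\ge1-\zeta^2$. With $h=h^*_{l-1}/\|h_{l-1}^*\|$, this gives $\|U_l-U_lhh^\top\|_F\le\zeta$.

Replacing $U_l$ by $U_lhh^\top$ changes $g(x)$ by at most $\zeta\|v\|$. Activations are nonnegative, so $\langle h,h_{l-1}(x)\rangle\ge0$. The modified output is therefore a nonnegative multiple of $g(x_*)$, which proves the distance bound.

Make the same replacement in the matrix product $A$, keeping its gates fixed. This gives $A=\xi w^\top+B$ with $\|\xi\|=1$, $\|w\|\le1$ and $\|B\|_2\le\zeta$. Write $\Pi=\mathrm{Id}-\bar u\bar u^\top$. From $Av=g(x)$,
$$\|\Pi\xi\|\,|\langle w,v\rangle|\le2\zeta\|v\|,\qquad\|g(x)\|\le|\langle w,v\rangle|+\zeta\|v\|.$$
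Thus $\|\Pi\xi\|\|g(x)\|\le3\zeta\|v\|$. Finally, use $\|\Pi A\|_2\le\|\Pi\xi\|+\zeta$ and $\|g(x)\|\le\|v\|$. ∎

**Lemma 4.** *Let $\theta_1$ be $\gamma$-trained with $P\ge1$ and $L\ge2$. Let $\bar G_l$ be the mean over $j$ of the gradients of $\langle r_j,g(x'_j)\rangle$ with respect to $U_l$, with $r_j$ held fixed. Along the flow, (1) holds, and*
$$\dot U_l=s(\bar G_l-DU_l),\qquad \frac{d}{d\tau}\frac{\mathcal L_2}P\le-s^2\|\bar G_1\|_F^2.\tag{2}$$
*With $E=\int_0^\tau\max(1,s)\,d\tau'$,*
$$\|U-U_0\|,\quad\sup_{\|x\|\le1}\|g(x)-g_0(x)\|,\quad\|\beta-\beta_0\|\ \le\ 3E.\tag{3}$$
*Let $\omega=(U_0,0)/\sqrt L$ be the unit vector along the initial weights. If $s\le2^L$, then*
$$\theta-\theta_1=\rho\sqrt L\,(s^{1/L}-1)\,\omega+O(\rho E).\tag{4}$$

*Proof.* By Lemma 2, $\frac d{dt}\|W_l\|_F^2=2PsD$ for every $l$. So the layers keep a common norm $\rho_t=\rho s^{1/L}$, as in Du et al. (2018). This norm stays positive, because $|d\rho_t/dt|\le\sqrt2\rho_t^{L-1}$.

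We have $dW_l/dt=(Ps/\rho_t)\bar G_l$. Its radial and tangential parts give $\dot s$ and $\dot U_l$, and the first layer's contribution to $-\|d\theta/dt\|^2$ gives the loss bound.

Since $\|r_j\|\le\sqrt2$, Lemma 2 gives $\|\dot U\|\le2s$ and $\|\dot g(x)\|\le2\sqrt2s$. Also $\|\dot\beta\|\le\sqrt2s^{2/L}\rho^2/P^2$, where $\rho\le P$. This proves (1) and (3), and gives $\|b-b_0\|\le\sqrt2\rho E$. Equation (4) follows from $W_l=\rho_tU_l$. ∎

While $s$ is bounded, every finite value of $\tau$ is reached in finite real time.

## Appendix B. Inductive Bias of the Old Task

**Proof of Proposition 1.** We build a reference network and then use the margin comparison of Wei et al. (2019).

For a large constant $C$, the two-layer units
$$B_i(x)=\sigma\Big(\sigma(\langle x_i,x\rangle)-C\sum_{j\ne i}\sigma\big(\langle x_j-\langle x_i,x_j\rangle x_i,\,x\rangle\big)\Big)$$
satisfy $B_i(x_j)=\mathbf 1[i=j]$. A third layer computes the nonnegative scalar $Z=\sum_iy_iB_i$. Pass $Z$ through any number of layers with a single weight equal to $1$, and output the logits $cZ-c^2/2$ for $c=1,\dots,k$.

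This network has margin at least $1/2$, and its product of norms $P_{\rm ref}$ does not depend on $L\ge4$. Put $\gamma=\min\{1,1/(4P_{\rm ref})\}$. For $k$ orthonormal inputs, one can instead use $Z=\sigma(\langle\sum_iy_ix_i,x\rangle)$, which gives $P_{\rm ref}\le k^3$.

Rescale the layers and the bias. For each $P'>0$, this gives a network with equal layer norms, product $P'$, loss at most $ke^{-2\gamma P'}$, and penalty $\lambda L(P')^{2/L}$.

Global minimizers exist. On a sublevel set the weights are bounded, and so are the bias differences, because every class occurs. Take a minimizer with product $P$. Comparing with $P'=L$ gives
$$\mathcal L_1\le ke^{-2\gamma L}+3\lambda L .$$
For two examples with different labels, their margins against each other's label sum to at most $2\sqrt2P$. Hence $\mathcal L_1\ge N^{-1}\log(1+e^{-\sqrt2P})$. It follows that $P\to\infty$ as $L\to\infty$ and $\lambda L\to0$.

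Rescaling the layers by positive factors with product $1$ preserves the function, so the AM–GM inequality forces equal norms. Replacing $W_1$ by $W_1\Pi_1$ preserves the loss, so $W_1=W_1\Pi_1$. The bias is not penalized, so $\nabla_b\mathcal L_1=0$.

Finally, compare with $P'=P$, which has the same penalty. The smallest margin $M$ satisfies $\log(1+e^{-M})\le Nke^{-2\gamma P}$. This gives $M\ge\gamma P$ for large $P$. ∎

**Proof of Lemma 1.** Adding the margin inequalities of two examples with different labels shows that one of them, $x_*$, has $\|g_0(x_*)\|\ge\gamma/\sqrt2$. Apply Lemma 3. Let $u=\bar u$, and let $z(x)u$ be the point of the ray nearest to $g_0(x)$. Define
$$\mu_{y,c}(z)=(u_y-u_c)z+\beta_{0,y}-\beta_{0,c}.$$
For every old example and every $c\ne y_i$,
$$\mu_{y_i,c}(z(x_i))\ge\gamma-\sqrt2\zeta\ge3\gamma/4.\tag{5}$$
If $y_i\ne y_{i'}$, adding two such inequalities gives
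$$(u_{y_i}-u_{y_{i'}})\,(z(x_i)-z(x_{i'}))\ge3\gamma/2 .$$
The factors have absolute value at most $\sqrt2$ and $1$. So they have the same sign, and each has absolute value at least $\gamma$. ∎

We record some consequences. Let $\underline z_c$ be the smallest code of an old example of class $c$, and put $z_c^*=\underline z_c+\gamma/8$. From (5),
$$\gamma\le\underline z_2<\dots<\underline z_k\le1,\qquad\beta_{0,1}-\beta_{0,c}\ge\tfrac{3\gamma}4\ \ (c>1),\qquad|\beta_{0,c}-\beta_{0,c'}|\le\sqrt2,\tag{6}$$
$$z_y^*\in[\gamma/8,2],\qquad\mu_{y,c}(z^*_y)\ge\gamma/2\ \ (c\ne y).\tag{7}$$
Whenever $E=o(1)$, Lemma 3 applies to the current network with the same $x_*$ and with $\bar u=u+o(1)$.

## Appendix C. Forgetting on Dissimilar Tasks

Write $g_j=g(x'_j)$ and $v_j=U_1x'_j$. Put $\nu=\|U_1\Pi_2\|_F$, so that $\|g_j\|\le\|v_j\|\le\nu$. The hypotheses of Theorem 1 give $0<\nu_0\le\delta$.

Training leaves $W_1(\mathrm{Id}-\Pi_2)$ unchanged. Therefore
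$$1-\nu^2=(1-\nu_0^2)\,s^{-2/L}.\tag{8}$$
This is the nonlinear counterpart of the conservation law used by Bindra and Panwar (2026). It makes $\nu$ an increasing function of $s$, with $\nu^2\le\delta^2+2(\log s)/L$ for $s\ge1$.

Let $S>1$ be the gain at which $s\nu=\gamma/8$, and let $\eta=\gamma/(8S)$ be the corresponding value of $\nu$. The last inequality shows that $S\to\infty$ and $\eta=o(1)$.

We will use the following criterion.

> **(C)** If $s\ge S$ and $E=o(1)$, every old example outside class $1$ is predicted as class $k$.

Indeed, such an example $x$ has code at least $\gamma$. By Lemma 1 and (3), $\langle e_k-e_c,g(x)\rangle\ge\gamma^2-o(1)$ for $c<k$. Multiplied by $s$, this exceeds the bounded differences of $\beta$.

### C.1 Proof of Theorem 1(a)

Suppose $s\le S$ and $E\le\gamma/24$. The normalized logits of every new example are then within $\gamma/4$ of $\beta_0$. By (6), class $1$ leads every other class by at least $\gamma/4$. Thus
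$$r_j=e_{y'_j}-e_1+O(e^{-\gamma P/4}).\tag{9}$$
By Lemmas 1 and 3, $D_0\ge(a\gamma-o(1))\delta\ge2\kappa\nu_0$, where $\kappa=a\gamma/4$.

Call the *first phase* the maximal initial interval on which $s\le S$, $E\le\gamma/24$ and $D\ge\kappa\nu$. We show that it ends with $s=S$.

**The drift is small.** In this phase $s$ increases. By (1) and (8),
$$\dot\nu=(1-\nu^2)\,sD/\nu\ge\kappa s/2.\tag{10}$$
Since $\nu\le\eta$, the phase has finite length, and $E\le2\eta/\kappa=o(1)$.

**The residuals vary little.** By (1), the path $sg_j+\beta$ has length at most $S\eta+3SE+3E=O(1)$. Along it, the Jacobian of the softmax has norm $O(e^{-\gamma P/4})$. Therefore
$$\int\|\dot r_j\|\,d\tau=O(Pe^{-\gamma P/4})=o(1).\tag{11}$$

**The ratio $D/\nu$ is almost monotone.** This step adapts the radial–tangential argument of Lyu and Li (2020). The orthogonal parts $U_1\Pi_2$ and $U_1(\mathrm{Id}-\Pi_2)$ have norms $\nu$ and $\sqrt{1-\nu^2}$. Hence
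$$\|\dot U\|^2\ge\frac{\dot\nu^2}{1-\nu^2}=\frac{sD\dot\nu}\nu .$$
By (2) and the chain rule, $\dot D=\|\dot U\|^2/s+\frac1n\sum_j\langle\dot r_j,g_j\rangle$. It follows that
$$\frac d{d\tau}\frac D\nu\ge-\frac1n\sum_j\|\dot r_j\| .$$
By (11), $D/\nu\ge2\kappa-o(1)$.

So neither the condition on $E$ nor the condition on $D$ ends the phase. It ends at a time $\tau_1$ with $s=S$ and $E=O(\eta)$. Criterion (C) applies there, and all new examples have been predicted as class $1$ throughout. No constant depends on $n$ or $\varepsilon$. ∎

### C.2 Proof of Theorem 1(b)

Part (a) applies with $a/n$ in place of $a$. Training has not stopped by $\tau_1$, because $I\ne\emptyset$.

Let $A_j$ be the Jacobian of $g_j$ with respect to $v_j$ that the flow selects. Then $\bar G_1=\frac1n\sum_jA_j^\top r_j\,x_j'^\top$. Since $D=O(\nu)$, equation (2) gives the first identity in
$$\dot v_j=\frac sn\big(A_j^\top r_j+O(\delta+\nu^2)\big),\qquad\dot g_j=A_j\dot v_j+O(s\nu^2).\tag{12}$$
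For the second, apply Lemma 2 to layers $2,\dots,L$, whose inputs have norm at most $\nu$. These layers move at speed $O(s\nu)$, and they change $g_j$ at rate $O(s\nu^2)$.

Put $F_j=\langle u,g_j\rangle$.

**Step 1: every example in $I$ has $F_j=\Omega(\eta)$ at time $\tau_1$.** Fix $j\in I$, and define
$$\hat v_j=\frac{v_j}{\|v_j\|},\qquad\chi_j=\frac{\langle r_j,g_j\rangle}{\|v_j\|}=\langle A_j^\top r_j,\hat v_j\rangle .$$
Initially $\chi_j\ge a\gamma/2$ and $\|v_j\|\ge a\delta\ge a\nu_0$.

Consider the first phase, for as long as $\chi_j\ge a\gamma/4$. By (12), $\|v_j\|$ grows at rate $\Omega(s)$. By (10), $\dot\nu\le\sqrt2s$, so $\|v_j\|=\Omega(\nu)$. Differentiating $\chi_j$ with (12) gives
$$\dot\chi_j\ge\frac{s}{n\|v_j\|}\|A_j^\top r_j-\chi_j\hat v_j\|^2-\|\dot r_j\|-O\Big(\frac{s(\delta+\nu^2)}{\|v_j\|}\Big).$$
The first term is nonnegative. Integrate the others using (11) and $s\,d\tau=O(d\|v_j\|)$. The total decrease of $\chi_j$ is at most
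$$o(1)+O\big(\delta\log\tfrac1{a\delta}+\eta^2\big)=o(1).$$
Thus $\chi_j\ge a\gamma/4$ throughout the phase, and $\|g_j\|=\Omega(\eta)$ at $\tau_1$. By Lemma 3, $F_j(\tau_1)\ge\kappa_1\eta$ for a constant $\kappa_1\in(0,1]$.

**Step 2: the second phase.** Example $j\in I$ would reach the code $z^*_{y'_j}$ at gain $z^*_{y'_j}/F_j$. We track the largest such gain. Put $Q=2/(\kappa_1\eta)$ and
$$R(\tau)=\max\Big\{Q,\ \max_{j\in I}\ \max_{\tau_1\le\tau'\le\tau}\frac{z^*_{y'_j}}{F_j(\tau')}\Big\}.$$
Then $R(\tau_1)=Q\ge S$.

Let $T$ be a constant, chosen in Step 4. The *second phase* is the maximal interval after $\tau_1$ on which training has not stopped and
$$\tau-\tau_1\le T\eta^2,\qquad S/2\le s\le3Q,\qquad R\le3Q .$$
The $o(1)$ terms below may depend on $T$, but the constants in $\Omega(\cdot)$ do not.

In this phase $E=O((1+T)\eta)=o(1)$, and $F_j=\Omega(\eta)$ for $j\in I$. By (8), $\nu^2$ is a nonnegative concave function of $\log s\ge0$. Since $3Q\le S^2$, this gives $\nu^2\le2\eta^2$.

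Put $z_j=sF_j$ and $w_j=\langle r_j,u\rangle$. Lemma 3 gives $g_j=F_ju+o(\eta)$ and $-o(1)\le z_j\le O(1)$. Hence
$$sg_j+\beta=z_ju+\beta_0+o(1),\qquad sD=\frac1n\sum_jw_jz_j+o(1).\tag{13}$$
For $j\in I$, Lemma 3 also gives $A_j=uu^\top A_j+o(1)$. So, by (12),
$$\dot F_j=\frac sn\big(w_j\|A_j^\top u\|^2+o(1)\big)\qquad(j\in I).\tag{14}$$

Let example $j$ have label $y$ and predicted distribution $p$, and put $\pi_j=1-p_y$. Then $w_j=\sum_cp_c(u_y-u_c)$. If $z_j\le z_y^*$, (7) and (13) show that the classes above $y$ have probability $o(1)$. If $z_j\ge z_y^*$, the same holds for the classes below $y$. Therefore
$$z_j\le z_y^*\ \Rightarrow\ w_j\ge\gamma\pi_j-o(1),\qquad z_j\ge z_y^*\ \Rightarrow\ w_j\le-\gamma\pi_j+o(1).\tag{15}$$
Call $j$ *unfit* if $\pi_j>\varepsilon$. Some example is unfit until training stops. An example with label $1$ always has $w_j\le0$, and it can be unfit only if $z_j\ge z_1^*$.

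**Step 3: a maximum principle.** We show that $S\le s\le R\le2Q$ throughout the second phase.

If $s\le S$, then (9) holds, and $F_j=\Omega(\eta)$ on $I$ gives $D>0$. So the gain cannot fall below $S$.

If $s\ge R$, then $z_j\ge z^*_{y'_j}$ for all $j\in I$. By (15) and the remark after it, every term $w_jz_j$ is at most $o(1)$. An unfit example contributes at most $-\gamma^2\varepsilon/8+o(1)$. Thus $D<0$ by (13). Since $R$ is nondecreasing, the gain cannot exceed $R$.

The function $1/R$ is absolutely continuous. At almost every time where its derivative is negative, it agrees in value and derivative with $F_j/z^*_{y'_j}$ for some $j\in I$. For this $j$, the bound $s\le R$ gives $z_j\le z^*_{y'_j}$. By (14) and (15), $\dot F_j\ge-o(1/\eta)$. Over a time $T\eta^2$, the function $1/R$ therefore decreases by $o(\eta)$. It starts at $\kappa_1\eta/2$, so $R\le2Q$.

**Step 4: training stops.** An unfit example has $|w_j|\ge\gamma\varepsilon/2$ by (15). It also has $F_j=\Omega(\eta)$. For $j\in I$ this was noted above, and for $j\notin I$ it follows from $z_j\ge z_1^*$ and $s\le3Q$. Hence
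$$\|A_j^\top r_j\|\ge\frac{|\langle r_j,g_j\rangle|}{\|v_j\|}=\Omega(1).$$
For small $\delta$, the Gram matrix of the new inputs is at least $\frac12\mathrm{Id}$. Thus $\|\bar G_1\|_F=\Omega(1)$. By (2) and $s\ge S$,
$$\frac d{d\tau}\frac{\mathcal L_2}P\le-\frac{\kappa_2}{\eta^2},$$
where $\kappa_2>0$ does not depend on $T$.

By (6), initially $\mathcal L_2/P\le2\sqrt2+(\log k)/P\le4$. Choose $T=5/\kappa_2$. Then the time limit cannot end the second phase, and Step 3 excludes the limits on $s$ and $R$. So the phase ends because training stops. At that time $s\ge S$ and $E=O(\eta)$, so (C) applies.

It remains to bound the displacement. Since $S\ge e$, (8) gives $\eta^2\ge1-e^{-2/L}\ge1/L$. Thus $S\le\sqrt L$, $s=O(\sqrt L)$ and $\eta^2\le\delta^2+(\log L)/L$. Substituting in (4) finishes the proof. ∎

### C.3 Proof of Proposition 2

(a) For small $\delta$, the vectors $(\mathrm{Id}-\Pi_1)x'_j$ have Gram matrix at least $\frac14\mathrm{Id}$. For each $j$, choose an old example $i(j)$ with label $y'_j$. There is then a matrix $W^\sharp$ that agrees with $W_1$ on the old span and satisfies $W^\sharp x'_j=W_1x_{i(j)}$. It can be chosen with $\|W^\sharp-W_1\|_F=O(\rho)$.

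(b) Now $\rho=P$, and $\mathcal L_2$ is convex in the single weight matrix $W$. For large $P$, $\mathcal L_2(W^\sharp)\le\varepsilon/(2n)$. Before stopping, $\mathcal L_2(W)\ge\varepsilon/n$. Convexity gives $\frac d{dt}\|W-W^\sharp\|_F^2\le-\varepsilon/n$. So training stops, and the update satisfies $\|\Delta W\|_F=O(P)$. Since $\Delta W=\Delta W\Pi_2$, the old logits change by $O(\delta P)$. For small $\delta$, this cannot overcome the margin $\gamma P$. ∎

## Appendix D. Forgetting on Similar Tasks

**Lemma 5.** *Fix $K,\gamma,k,n,\varepsilon$, and let $\theta_1$ be $\gamma$-trained. Suppose that for some $s^\sharp\in[1/K,K]$, the logits $s^\sharp g_0+\beta_0$ have margin at least $\gamma/4$ on the new task. For large $L$ and $P$, training stops at a time $\tau=O(1/L)$, and $s$ stays between $1$ and $s^\sharp$.*

*Proof.* Fix a constant $T$. Consider times $\tau\le T/L$ before stopping, for as long as $s$ lies between $1$ and $s^\sharp$. Then $E=o(1)$, so $s^\sharp g+\beta$ has margin at least $\gamma/8$.

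Take a new example $j$ with label $y$ and predicted distribution $p$. Let $m_c$ and $m_c^\sharp$ be its margins against class $c$ under $sg+\beta$ and $s^\sharp g+\beta$. Since $p_c\le e^{-Pm_c}$, we have $p_cm_c\le1/P$. Therefore
$$(s^\sharp-s)\langle r_j,g(x'_j)\rangle=\sum_{c\ne y}p_c(m_c^\sharp-m_c)\ge\frac\gamma8(1-p_y)-\frac kP .$$
Averaging gives $(s^\sharp-s)D\ge\gamma\varepsilon/(8n)-k/P=\Omega(1)$. So $s\ne s^\sharp$. By (1), $s$ moves toward $s^\sharp$ at speed $\Omega(L)$, with a constant independent of $T$. For large $T$, this cannot continue until time $T/L$, so training stops earlier. ∎

**Proof of Theorem 2.** Whenever Lemma 5 applies, the normalized logits at $\theta_2$ are $sz(x)u+\beta_0+o(1)$, with $s$ bounded above and away from zero.

(a) Since $W_1=W_1\Pi_1$ at $\theta_1$, we have $g_0(x'_i)=\cos\varphi\,g_0(x_i)$. Lemma 5 applies with $s^\sharp=1/\cos\varphi$.

Let $2\le c\le k-1$ be a class that is not lost. Then $s\underline z_c<\underline z_{c+1}$. Otherwise, by (5), class $c+1$ would beat class $c$ on every old example of class $c$.

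The rotated copy of the example with code $\underline z_{c+1}$ is correctly classified at $\theta_2$. By (5), this requires $s\cos\varphi\,\underline z_{c+1}>\underline z_c$. Combining the two inequalities gives
$$(\underline z_{c+1}/\underline z_c)^2>1/\cos\varphi .$$
By (6), the ratios $\underline z_{c+1}/\underline z_c$ for $2\le c\le k-1$ all exceed $1$ and have product at most $1/\gamma$. So at most $2\log(1/\gamma)/\log(1/\cos\varphi)$ of these classes are not lost. Adding classes $1$ and $k$ gives the bound.

(b) The relabeled input has code $z'\in[\gamma,1]$. By (7), Lemma 5 applies with $s^\sharp=z^*_{c'}/z'\in[\gamma/8,2/\gamma]$.

Take an old example with code $z$ whose class $y$ lies strictly between $c$ and $c'$. The new example is predicted as $c'$ at $\theta_2$, so $\mu_{c',y}(sz')\ge-o(1)$. By Lemma 1, $(u_{c'}-u_y)(z-z')\ge\gamma^2$. Hence $\mu_{c',y}(sz)\ge s\gamma^2-o(1)$, and class $c'$ beats class $y$ on the old example. ∎

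## Appendix E. Lower Bound on Alignment

**Proof of Theorem 3.** Put $\Lambda=P/\rho\ge1$. By Lemma 2, any Jacobian $J$ at $\theta_1$ and a unit input $x$ satisfies
$$J\omega=\sqrt L\,\Lambda\,g_0(x),\qquad\|(\mathrm{Id}-\omega\omega^\top)J^\top q\|^2\le3\Lambda^2\|q\|^2.\tag{16}$$

For old example $i$, let $r_i$ be its residual and $\pi_i=1-p_{i,y_i}$. The bound on $P$ gives $\pi_i\le1/2$. Let $\bar\pi$ be the mean of the $\pi_i$. Since $\operatorname{tr}(\operatorname{diag}p_i-p_ip_i^\top)\le2\pi_i$, the trace of $H$ on $\omega^\perp$ is at most $6\Lambda^2\bar\pi$.

Stationarity in $b$ gives $\sum_ir_i=0$. Hence
$$\frac1N\sum_i\langle r_i,g_0(x_i)\rangle=\frac1N\sum_i\langle r_i,g_0(x_i)+\beta_0\rangle\ge\gamma\bar\pi .$$
Consider the variance of the coordinates of $g_0(x_i)$ under $p_i$. Conditioning on whether the class is $y_i$ shows that it is at least $(1-\pi_i)\langle r_i,g_0(x_i)\rangle^2/\pi_i$. By (16) and Cauchy–Schwarz,
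$$\omega^\top H\omega\ge L\Lambda^2\gamma^2\bar\pi/2 .$$
So the trace on $\omega^\perp$ is at most $\kappa\,\omega^\top H\omega$, where now $\kappa=12/(\gamma^2L)$.

Let $v$ make an angle $\psi<\pi/2$ with the line through $\omega$. The triangle inequality for $\|H^{1/2}v\|$ gives
$$\frac{\alpha(H,v)}{\dim\theta}\ge\frac{(\cos\psi-\sqrt\kappa\sin\psi)_+^2}{1+\kappa}=\big(\cos(\psi+\arctan\sqrt\kappa)\big)_+^2\ge1-2\kappa-2\tan^2\psi.\tag{17}$$

(a) For $v=\nabla\mathcal L_2(\theta_1)$, (16) gives $\tan^2\psi\le6/(LD_0^2)$. Apply (17).

(b) Here $E=O(1/L)$, so (4) gives
$$\Delta=\frac{\rho\log s}{\sqrt L}\,\omega+O(\rho/L).\tag{18}$$
Thus $\tan^2\psi=O(1/L)$, and (17) proves the first claim.

Now take any perturbation $\xi$ with $\|\xi\|\le\|\Delta\|=O(\rho/\sqrt L)$. Expanding the layer norms shows that $\theta_1+\xi$ has a gain $s_\xi$ with
$$\log s_\xi=\sqrt L\,\langle\omega,\xi\rangle/\rho+O(1/L).\tag{19}$$
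By Lemma 2, applied along the segment from $\theta_1$ to $\theta_1+\xi$, its normalized logits are $s_\xi g_0+\beta_0+O(L^{-1/2})$.

Suppose $\xi$ and $\Delta$ give the same old-task probabilities. On an old example $x$ of class $k$, we have $\langle e_k-e_1,g_0(x)\rangle\ge\gamma^2/2$. Comparing the log-odds of classes $k$ and $1$ there gives $s_\xi=s+O(L^{-1/2})$. Equations (18) and (19) then give $\|\xi\|\ge(1-O(L^{-1/2}))\|\Delta\|$.

If $\xi$ is uniform on the sphere of radius $\|\Delta\|$, the first term in (19) has second moment $O(1/\dim\theta)$. By Chebyshev's inequality, $|s_\xi-1|\le\gamma/4$ with probability $1-O(1/\dim\theta)$. On this event all old margins stay positive.

Finally, in Theorem 2, Lemma 5 supplies the required bounds on $\tau$ and $s$. If an old example is misclassified at $\theta_2$, then $\sqrt2\,|s-1|\ge\gamma-o(1)$. Hence $|\log s|=\Omega(1)$, and part (b) applies. ∎
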